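\documentclass[runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\newcommand{\Dom}{\operatorname{Dom}}
\newcommand{\ent}{\operatorname{in}}

\begin{document}

\title{Network Formation: Stable Topologies with Short Routes for Every Traffic Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Stable Topologies with Short Routes}
\institute{}
\maketitle

\begin{abstract}
We consider the network formation game with bilateral contracts and heterogeneous traffic of \`Alvarez and Fern\`andez. Spanning forests of the traffic graph are stable in this game, but they may all put some communicating pair $n-1$ hops apart. We prove that for every traffic matrix there is a pairwise Nash equilibrium topology in which \emph{every} communicating pair is $O(\log^5 n)$ hops apart. The topology depends only on who communicates with whom. If each node communicates with at most three others, the bound improves to $O(\log n)$, which is optimal. For equal routing costs, every packet is therefore delivered at a polylogarithmic multiple of its least possible cost. We show that this last guarantee can fail when routing costs differ.
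\end{abstract}

\section{Introduction}

When a communication network is built by its own nodes, a link survives only as long as both of its ends want it. Network formation games ask whether good networks are compatible with such constraints. Two basic models are the bilateral one of Jackson and Wolinsky~\cite{JW} and the unilateral one of Fabrikant et al.~\cite{Fab}. Arcaute, Johari and Mannor~\cite{AJM} studied a bilateral game in which links are contracts and nodes pay for the traffic that they carry. Their traffic is all-to-all, and every tree, including the star, is stable.

\`Alvarez and Fern\`andez~\cite{AF} extended this game to arbitrary traffic matrices. They showed that the topologies that are stable under all contracts are forests in which each link is needed by both ends for their own traffic. A node with three partners then has at most three links, so the star is no longer available. They bounded the price of stability when the traffic graph is a tree or is complete. They also noted that every spanning forest of the traffic graph is stable, and that other stable topologies exist.

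For general traffic, spanning forests give a guarantee on average. Hajiaghayi~\cite{Haj} recently proved the conjecture of Alon, Karp, Peleg and West~\cite{AKPW} that every connected weighted graph has a spanning tree of average stretch $O(\log n)$. For positive routing costs this gives a price of stability of $O(\log n)$. But spanning trees cannot protect each pair. If the traffic graph is a cycle, every spanning tree routes some pair over $n-1$ links. To our knowledge, no sublinear bound on the longest route was known for general traffic.

Route lengths have been bounded in related settings. In the swap game with communication interests of Cord-Landwehr et al.~\cite{CHKS}, equilibrium trees for the maximum distance objective have routes of length $O(\sqrt n)$, and some have routes of length at most $2$. There a node cannot refuse a link. Bienstock~\cite{Bie} embedded graphs in trees of bounded degree with small dilation, without a stability constraint. The bond carvings of Seymour and Thomas~\cite{ST} require both sides of each tree edge to be connected, as stability does, but they concern congestion and have auxiliary inner nodes.

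Our main contribution is that every traffic matrix has a stable topology in which all routes have length $O(\log^5 n)$. We make no assumption on degrees, connectivity, volumes or costs. Thus links between nodes that exchange no traffic, which appear in~\cite{AF} in a four-node example, shorten the longest route from linear to polylogarithmic. The main tool is a nowhere-zero flow on the traffic graph, which we use to find nodes that are willing to serve as branching points.

Our second contribution concerns the limits of this guarantee. For traffic graphs of maximum degree three we determine the worst case, which is $\Theta(\log n)$. For equal routing costs the bound on route length becomes a bound on the cost of each packet, whereas with unequal costs some packet may have to pay $\Omega(n^{1/4})$ times its least possible cost. Our results concern the best stable topology. We do not claim that myopic dynamics reach it.

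Section 2 recalls the game. Section 3 states the main theorem and reduces it to a special class of graphs, and Section 4 gives the construction. Section 5 treats efficiency and lower bounds. The remaining proofs are in the appendices.

\section{The Formation Game}

The players form a set $V$ of $n\ge2$ nodes, and node $i$ sends $t_{ij}\ge0$ packets to node $j$. The \emph{traffic graph} $H=G_T$ has an edge $ij$ whenever $t_{ij}+t_{ji}>0$. The neighbours of $i$ in $H$ are its \emph{participants}.

Any two nodes may create a link by a contract, with a payment given by a contracting function, and either of them may cancel it. The links form the \emph{topology} $G$, in which packets follow shortest paths. Node $i$ pays $\pi$ for each of its links, $c_i$ for each packet that it handles, and a prohibitive cost if it is disconnected from a participant. The \emph{social cost} $SC(G)$ is the sum of these costs. Charging a forwarded packet twice, once on each link, would change only constants below.

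A graph $G$ is a \emph{pairwise Nash equilibrium topology} if, whatever the contracting function and the directions of the contracts, no node gains by cancelling contracts and no two nodes agree on a new one. We use this notion only through Theorem~\ref{thm:char}.

\begin{definition}
The \emph{dilation} of a topology $G$ is $\max_{uv\in H}d_G(u,v)$, where $d_G$ counts links.
\end{definition}

We speak of \emph{links} of $G$, of \emph{edges} of $H$, and of \emph{arcs} when the edges of $H$ are oriented. The word \emph{neighbour} refers to $H$. A loopless multigraph is \emph{2-connected} if it is connected, has at least two nodes, and has no cut node and no bridge. An \emph{arborescence} is a tree directed away from its root.

\section{Pairwise Nash Stability}

\begin{theorem}[{\cite[Theorem 1]{AF}}]\label{thm:char}
A graph $G$ is a pairwise Nash equilibrium topology if and only if it is a forest, it connects every node to all its participants, and for each link $uv$ each of $u,v$ has a participant in the component of $G-uv$ that contains the other.
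\end{theorem}

Call a tree $G$ on the nodes of a connected multigraph $H$ \emph{stable} if, for every node $u$, every component of $G-u$ contains a neighbour of $u$. For connected traffic graphs these are exactly the equilibrium topologies. In general, a stable tree on each component of $H$ gives an equilibrium topology. For example, if $H$ is the cycle on $\mathbb Z_n$, the path $0,1,-1,2,-2,\dots$ is stable and has dilation at most $2$.

\begin{theorem}\label{thm:main}
Every traffic graph on $n$ nodes has a pairwise Nash equilibrium topology of dilation $O(\log^5 n)$. If every node has at most three participants, there is one of dilation $O(\log n)$.
\end{theorem}

Let $H$ be 2-connected, with two distinct \emph{terminals} $a,b$. A \emph{gadget} is a 2-connected subgraph $B$ with two designated \emph{ends}, such that every other node of $B$ is a non-terminal and has all its edges in $B$. These other nodes are the \emph{inner} nodes. We call $H$ \emph{reduced} if it has no two edge-disjoint gadgets.

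\begin{proposition}\label{pro:reduced}
Let $H$ be a 2-connected multigraph with terminals $a,b$, at most $n$ nodes and at most $n^2$ edges. If $H$ is reduced, it has a stable tree of dilation $O(\log^4 n)$ that contains the link $ab$. If $H$ has maximum degree at most three, reduced or not, it has such a tree of dilation $O(\log n)$.
\end{proposition}

Theorem~\ref{thm:main} follows by replacing small gadgets with edges and treating them recursively, as we show in Appendix A.

To prove Proposition~\ref{pro:reduced} we grow the tree downwards from the link $ab$. The nodes not yet placed are partitioned into \emph{clusters}. Each cluster is connected in $H$ and has a \emph{host}, which is a placed node with a neighbour in the cluster.

\begin{definition}[Placement]
Let $v$ be a node of a cluster $X$ that has a neighbour outside $X$. To \emph{place} $v$ is to link it to the host of $X$ and to divide $X-v$ into clusters with host $v$.
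\end{definition}

When all nodes have been placed, the subtree of $v$ has node set $X$. So $v$ has a neighbour outside its subtree and a neighbour in the subtree of each child. Hence the stability condition holds at every node placed in this way.

\section{Construction of Stable Trees}

Throughout this section $H,a,b$ are as in Proposition~\ref{pro:reduced}.

We would like to place a node that splits its cluster evenly, but only nodes on the boundary of the cluster may be placed. If a cluster is a large tree that meets the outside only at the tips of long paths, no such node is of any use. The main idea is to avoid these clusters by orienting $H$ along a nowhere-zero flow with bounded values and keeping a spanning arborescence in each cluster. A set with many outgoing arcs must then have at least two incoming arcs, and the additional arc provides a useful boundary node. Using this node requires reversing some arcs, so we first introduce a way to keep track of reversals.

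A \emph{flow} is an antisymmetric integer function on the edges. All flows under consideration have absolute values in $\{1,\dots,15\}$, and we orient each edge in its positive direction. To \emph{reverse} a directed path or cycle is to subtract $16$ units along it. An arc of value $k$ becomes the opposite arc of value $16-k$.

A \emph{layer} is a family of edge-disjoint paths and cycles, each with a direction of traversal, such that no three nodes lie together on more than $21$ members. We identify a layer with the function that sends one unit along each member.

\begin{lemma}\label{lem:flow}
There are layers $g_1,\dots,g_4$, consisting of cycles, such that $f_0=g_1+2g_2+4g_3+8g_4$ is nowhere zero and has a directed cycle through $a$ and $b$.
\end{lemma}

\begin{proof}
By Jaeger's 8-flow theorem~\cite{Jae}, a bridgeless multigraph is the union of three subgraphs with all degrees even. Decompose each of them into as many cycles as possible.

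Two cycles of one decomposition share at most two nodes (see also~\cite{HS}). Otherwise take a subpath of the first between two consecutive common nodes, and close it along the second while avoiding a third common node. That node has degree four in the remaining edges of the two cycles, so these edges form at least two more cycles, a contradiction.

With arbitrary directions, the three decompositions are therefore layers $g_1,g_2,g_3$. Let $g_4$ be one cycle through $a$ and $b$. On every edge the last nonzero term of $f_0$ exceeds the sum of the earlier ones in absolute value. \qed
\end{proof}

Since $f_0$ is a nowhere-zero circulation, its orientation is strongly connected.

\begin{definition}[State of a cluster]
A \emph{state of age $t$} of a cluster $X$ consists of:
\begin{enumerate}
\item a flow $f$ obtained from $f_0$ by reversing $t$ layers in succession, where all paths in these layers have both ends outside $X$;
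\item a spanning arborescence $F$ of $X$ in the orientation of $f$, with root $r$;
\item an arc $e$ from outside $X$ to $r$.
\end{enumerate}
A \emph{gate} is the head of an arc other than $e$ that enters $X$.
\end{definition}

Each cluster keeps its own flow, and the flows of different clusters need not agree. The flow $f$ is conserved at every node of $X$. For $Y\subseteq X$, the number $\ent(Y)$ of arcs entering $Y$ is the same for $f$ as for $f_0$. We call $Y$ \emph{narrow} if $\ent(Y)=1$. By conservation, at most $16$ edges join a narrow set to the rest of $H$.

Let $\iota(Y)$ be the number of arcs from $X\setminus Y$ to $Y$, plus one if $r\in Y$. We call $Y$ \emph{tight} if $\iota(Y)=1$. A tight set is connected in $F$. We have $\ent(Y)\ge\iota(Y)$, with equality exactly when $Y$ contains no gate.

Both functions are submodular, and both are positive on nonempty subsets of $X$. Hence two intersecting tight sets have a tight union and a tight intersection. Two disjoint tight sets joined by an edge also have a tight union. The same statements hold for narrow sets.

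The construction proceeds in \emph{rounds}. A round starts with a cluster $X$, a state of age $t$, and a nonempty set $M\subseteq X$ of \emph{marks}, none of which lies in a narrow subset of $X$. The \emph{weight} of a set $Y$ is $|Y\cap M|/|M|$. We first find a central node and a gate close to it.

\begin{lemma}\label{lem:centre}
There is a node $z\in X$ such that every component of $F-z$ has weight at most $16/17$ and the smallest tight set $Z$ containing $z$ contains a gate. The graph $H[Z]$ is connected and has no bridge.
\end{lemma}

For a gate $v\in Z$, let $\sigma(v)$ be the number of nodes other than $v,z$ that separate $v$ from $z$ in $H[Z]$.

\begin{lemma}\label{lem:gate}
If $H$ is reduced, some gate $v\in Z$ has $\sigma(v)=O((t+1)\log^2 n)$. If $H$ has maximum degree at most three, every gate $v\in Z$ has $\sigma(v)=0$.
\end{lemma}

Fix such a gate $v$. Reverse the path formed by $e$ and the path of $F$ from $r$ to $v$, so that $F$ is now rooted at $v$. With $v$ as the root, the function $\iota$ is unchanged.

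Consider a digraph with a root $v$ that reaches all nodes, and with nonnegative node weights of total at most $1$. We call it \emph{admissible} if the following hold.
\begin{itemize}
\item[(A1)] Every set of weight greater than $16/17$ that avoids $v$ is entered by at least two arcs.
\item[(A2)] Every node of in-degree at least two has a directed path to every set of weight greater than $16/17$.
\end{itemize}
Reversing a directed cycle preserves reachability and the number of arcs entering each set. It therefore preserves admissibility.

A node $y$ \emph{dominates} $x$ if all directed paths from $v$ to $x$ contain $y$. We write $\Dom(y)$ for the set of nodes dominated by $y$. All arcs entering this set end at $y$. A set is \emph{heavy} if its weight exceeds $33/34$, and a \emph{bottleneck} is a node $y\ne v$ for which $\Dom(y)$ is heavy. The sets $\Dom(y)$ are nested or disjoint, so the bottlenecks are linearly ordered by domination.

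A node $y$ is a \emph{separator} if it belongs to a heavy set $Y\not\ni v$ such that no arc, in either direction, joins $Y-y$ to the complement of $Y$. This notion does not depend on the orientation.

\begin{lemma}\label{lem:skeleton}
The oriented cluster $X$ has an admissible spanning subdigraph $S$, rooted at $v$, with at most $\sigma(v)+1$ separators, in which no two nodes lie together on more than $21$ arc-disjoint directed cycles.
\end{lemma}

The next lemma turns undirected connectivity into directed connectivity, in the spirit of the two-connected orientations of Berg and Jord\'an~\cite{BJ}. The one after it is an elementary relative of Lov\'asz's partition theorem for arborescences~\cite{Lov}.

\begin{lemma}\label{lem:reorient}
In an admissible digraph one can reverse a sequence of directed cycles so that all bottlenecks, except at most one, are separators.
\end{lemma}

\begin{lemma}\label{lem:arb}
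Consider an admissible digraph with root $y_0=v$ and bottlenecks $y_1,\dots,y_k$, in order. It has a spanning arborescence $F'$ rooted at $v$ such that every component of $F'-\{y_0,\dots,y_k\}$ has weight at most $67/68$, and each $y_{i+1}$ has an in-neighbour outside its own component of $F'-\{y_0,\dots,y_i\}$.
\end{lemma}

Lemmas~\ref{lem:centre}--\ref{lem:arb} are proved in Appendix B. Together they complete the round.

\begin{lemma}\label{lem:round}
One can place at most $\sigma(v)+3$ nodes of $X$ so that every resulting cluster has a state of age $t+2$ and at most $\frac{67}{68}|M|$ marks. Every narrow subset of $X$ is contained in one of these clusters.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:reorient} to the digraph $S$ of Lemma~\ref{lem:skeleton}. The resulting digraph $S'$ has $k\le\sigma(v)+2$ bottlenecks. Since $S$ and $S'$ have the same in-degrees, the arcs on which they differ form arc-disjoint directed cycles of $S$. By Lemma~\ref{lem:skeleton} these cycles are a layer, and we reverse it in the flow.

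Take $F'$ from Lemma~\ref{lem:arb}, applied to $S'$. Place $y_0,\dots,y_k$ in this order, always taking as clusters the components of $F'$ minus the placed nodes. The first placement is allowed because $v$ is a gate, and the others by Lemma~\ref{lem:arb}. Each final cluster has weight at most $67/68$ and inherits from $F'$ an arborescence and an arc to its root. We have reversed two layers, one of which is a single path with ends outside $X-v$. So the new states have age $t+2$.

Let $Y\subseteq X$ be narrow. It does not contain the gate $v$, so it is still entered by a single arc. If $Y$ contained a bottleneck, the nodes unreachable from $v$ in $S'$ without this arc would form a heavy set with one entering arc, contrary to (A1). Hence $Y$ contains no placed node. It is connected in $F'$, so it lies in one cluster. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{pro:reduced}]
Take the directed cycle of $f_0$ through $a$ and $b$, and delete its arcs entering $a$ and $b$. Extend the two remaining paths to disjoint arborescences, rooted at $a$ and $b$, that cover all nodes. Create the link $ab$. The initial clusters are the subtrees of the children of $a$ and $b$, each hosted by its parent, and they have states of age $0$. The two deleted arcs give each terminal a neighbour on the other side of $ab$. Hence any completion by placements is stable.

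A \emph{phase} starts with a cluster $X$ in a state of age $0$. Call the maximal narrow subsets of $X$ \emph{pieces}. Distinct pieces are disjoint and have no edge between them. Mark all nodes of $X$ outside the pieces. The phase has two parts.

First apply Lemma~\ref{lem:round} repeatedly to every cluster that still contains a mark. After $O(\log n)$ successive rounds all marks are placed. No piece has been divided, and clusters are connected, so the remaining clusters are exactly the pieces.

Next, return to the flow $f_0$ in each piece $Y$. Only one arc enters $Y$ and the orientation is strongly connected, so $Y$ has a spanning arborescence rooted at the head of that arc. At most $16$ nodes of $Y$, including this root, have neighbours outside $Y$. Place them one at a time, taking as clusters the components of the arborescence minus the placed nodes. The resulting clusters have states of age $0$, and each of them starts a new phase.

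All ages within a phase are $O(\log n)$. In the reduced case a round thus places $O(\log^3 n)$ nodes, and a phase adds at most $\Lambda=O(\log^4 n)$ levels to the tree. With maximum degree three a round places at most three nodes, and $\Lambda=O(\log n)$.

A phase on $X$ places every node of $X$ that has a neighbour outside $X$. In particular the process terminates. Let $xy$ be an edge of $H$, and suppose that some phase starts with a cluster containing both ends. Let $X$ be the last such cluster. Each of $x,y$ is placed in the phase on $X$ or in one that immediately follows it. Both are then within $2\Lambda$ links of the host of $X$, so their distance is at most $4\Lambda$. If there is no such cluster, each of $x,y$ is a terminal or is placed in an initial phase, and their distance is at most $2\Lambda+1$. \qed
\end{proof}

\section{Efficiency}

The cost of a packet is the sum of the routing costs of the nodes on its route. A packet from $u$ to $v$ costs at least $c_u+c_v$ in any topology.

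\begin{corollary}\label{cor:cost}
Suppose that all routing costs are equal. For every traffic graph there is a single pairwise Nash equilibrium topology $G$ in which each packet costs $O(\log^5 n)$ times its least possible cost. For all traffic matrices with this graph, all $\pi\ge0$, and all topologies $G'$ connecting every node to its participants, $SC(G)\le O(\log^5 n)\,SC(G')$.
\end{corollary}

Spanning trees cannot achieve this. On a cycle, putting almost all the volume on the omitted edge gives a ratio of $\Omega(n)$.

The next result shows that the second part of Theorem~\ref{thm:main} is optimal.

\begin{proposition}\label{pro:lower}
For every large even $n$ there is a cubic traffic graph on $n$ nodes for which every pairwise Nash equilibrium topology has dilation at least $\log_2 n-O(1)$.
\end{proposition}

The bound on hops in Theorem~\ref{thm:main} holds for all routing costs. The bound on the cost of each packet does not.

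\begin{proposition}\label{pro:costs}
For every integer $k\ge2$ there is an instance with $k^4+2$ nodes and routing costs in $\{1,k\}$ such that, in every pairwise Nash equilibrium topology, some packet costs at least $k/2$ times its least possible cost.
\end{proposition}

For unrestricted traffic, the worst-case dilation of the best stable topology thus lies between $\Omega(\log n)$ and $O(\log^5 n)$. We leave open whether $O(\log n)$ is always attainable.

\begin{thebibliography}{99}
\bibitem{AKPW} N. Alon, R. M. Karp, D. Peleg, D. West. A graph-theoretic game and its application to the $k$-server problem. SIAM J. Comput. 24, 1995.
\bibitem{AF} C. \`Alvarez, A. Fern\`andez. Network formation: heterogeneous traffic, bilateral contracting and myopic dynamics. arXiv:1203.5715, 2012.
\bibitem{AJM} E. Arcaute, R. Johari, S. Mannor. Network formation: bilateral contracting and myopic dynamics. IEEE Trans. Automat. Control 54, 2009.
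\bibitem{BJ} A. R. Berg, T. Jord\'an. Two-connected orientations of Eulerian graphs. J. Graph Theory 52, 2006.
\bibitem{Bie} D. Bienstock. On embedding graphs in trees. J. Combin. Theory Ser. B 49, 1990.
\bibitem{Bol} B. Bollob\'as. The isoperimetric number of random regular graphs. European J. Combin. 9, 1988.
\bibitem{CHKS} A. Cord-Landwehr, M. H\"ullmann, P. Kling, A. Setzer. Basic network creation games with communication interests. SAGT 2012. arXiv:1207.5419.
\bibitem{Fab} A. Fabrikant, A. Luthra, E. Maneva, C. H. Papadimitriou, S. Shenker. On a network creation game. PODC 2003.
\bibitem{Haj} M. Hajiaghayi. Logarithmic embeddings into probabilistic spanning trees for distances and capacities. arXiv:2611.05189, 2026.
\bibitem{HS} I. Heinrich, M. Streicher. Cycle decompositions and constructive characterizations. Electron. J. Graph Theory Appl. 7, 2019.
\bibitem{JW} M. O. Jackson, A. Wolinsky. A strategic model of social and economic networks. J. Econom. Theory 71, 1996.
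\bibitem{Jae} F. Jaeger. Flows and generalized coloring theorems in graphs. J. Combin. Theory Ser. B 26, 1979.
\bibitem{Lov} L. Lov\'asz. A homology theory for spanning trees of a graph. Acta Math. Acad. Sci. Hungar. 30, 1977.
\bibitem{ST} P. D. Seymour, R. Thomas. Call routing and the ratcatcher. Combinatorica 14, 1994.
\end{thebibliography}

\appendix

\section{Pairwise Nash Stability}

\begin{proof}[of Theorem~\ref{thm:main}]
The union of stable trees for the blocks of a connected graph is a stable tree, and its dilation is the largest of theirs. A bridge is its own stable tree. So we may assume that $H$ is simple and 2-connected. The second claim then follows from Proposition~\ref{pro:reduced}.

For the first claim keep $n$ fixed, and let $\Lambda_0=O(\log^4 n)$ be the bound in Proposition~\ref{pro:reduced}. We prove the following by induction on $N$, for $1\le N\le n-2$. A simple 2-connected graph $H$ with terminals $a,b$ and $N$ other nodes has a stable tree containing $ab$, of dilation at most $\Lambda_0(1+\log_2N)$.

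Call a gadget \emph{small} if it has at most $N/2$ inner nodes. Given a family of edge-disjoint small gadgets, replace each of them by an edge between its ends. Choose the family so that the resulting multigraph $H'$ has the fewest edges. A cut node of $H'$ would be a cut node of $H$. Also $H'$ is not a single edge, because $H$ itself is not small. So $H'$ is 2-connected.

Two edge-disjoint gadgets of $H'$ would expand to gadgets of $H$ with disjoint sets of inner nodes, and one of these would be small. Using it in place of the members of the family that it contains would reduce the number of edges of $H'$. Hence $H'$ is reduced, and Proposition~\ref{pro:reduced} gives a stable tree $G'$ for $H'$ that contains $ab$.

For each gadget $B$ of the family, with ends $p,q$, induction gives a stable tree $G_B$ for $B$ that contains $pq$. Let $G$ be the union of $G'$ and all the forests $G_B-pq$. Each such forest consists of a tree hanging at $p$ and a tree hanging at $q$, so $G$ is a tree.

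If $u$ is an inner node of $B$, every component of $G-u$ contains a component of $G_B-u$, and hence a neighbour of $u$. Now let $u\in H'$. A component of $G-u$ that avoids $H'$ is a component of some $G_B-u$, so it contains a neighbour of $u$. Any other component contains a node $q$ adjacent to $u$ in $H'$. Either $uq$ is an edge of $H$, or it stands for a gadget $B$. In the latter case the part of $G_B-uq$ hanging at $q$ contains a neighbour of $u$. Thus $G$ is stable.

The route of an edge outside the gadgets has length at most $\Lambda_0$. The route of an edge of $B$ is its route in $G_B$, with the link $pq$, if used, replaced by at most $\Lambda_0$ links of $G'$. Since $B$ is small, the claimed bound follows. \qed
\end{proof}

\section{Construction of Stable Trees}

\begin{proof}[of Lemma~\ref{lem:centre}]
The set $X$ is tight, so every node $z$ lies in a smallest tight set $Z(z)$. Let $C$ be the set of nodes $z$ such that all components of $F-z$ have weight at most $16/17$. It contains a weighted centroid of $F$. It is connected in $F$: if $z$ lies between $z_1,z_2\in C$, every component of $F-z$ lies in a component of $F-z_1$ or of $F-z_2$.

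Let $K$ be a component of $F-C$, and let $x$ be its node adjacent to $C$ in $F$. The set $K$ has weight at most $16/17$. Since $x\notin C$, the component $X\setminus K$ of $F-x$ has weight greater than $16/17$. So $K$ has weight less than $1/17$.

The union $U$ of the sets $Z(z)$ for $z\in C$ is tight. If it contains no gate, it is narrow. Then it contains no mark, and $F-U$ has at most $16$ components, each of weight less than $1/17$. This is impossible, as the total weight is $1$. So for some $z\in C$ the set $Z=Z(z)$ contains a gate.

Being tight, $Z$ is connected. If a bridge of $H[Z]$ had sides $Z_1,Z_2$, then $\iota(Z_1)+\iota(Z_2)=\iota(Z)+1=2$. Both sides would be tight, contrary to the minimality of $Z$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:gate}]
A cut node of a bridgeless graph has degree at least four, which proves the second claim. For the first, we may assume that $z$ is not a gate.

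Root the block structure of $H[Z]$ at $z$. The \emph{top} of a block $B$ is its node $x$ nearest to $z$. Let $A(B)$ be the component of $H[Z]-x$ containing $B-x$. The \emph{children} of $B$ are the blocks whose top lies in $B-x$.

We choose blocks $B_1,\dots,B_k$ with tops $x_i$, and write $A_i=A(B_i)$. Let $B_1$ have top $z$ and a gate in $A_1$. If $B_i-x_i$ contains a gate, call it $v$ and stop. Otherwise let $B_{i+1}$ be a child of $B_i$ for which $A_{i+1}$ has the least positive number of gates. Then $\sigma(v)=k-1$.

For $i<k$ put $L_i=A_i\setminus A_{i+1}$. The \emph{legs} of $L_i$ are the edges joining it to nodes outside $Z$, and $\ell_i$ is their number. Every other edge leaving $L_i$ goes to $x_i$, or goes from $x_{i+1}$ to $A_{i+1}$. Call $i$ \emph{plain} if all legs of $L_i$ are directed outwards.

If $i$ is not plain, then either $L_i$ contains a gate, or it receives the one arc counted by $\iota(Z)$, where the root counts for $e$. In the first case $A_{i+1}$ has at most half as many gates as $A_i$. So at most $\log_2n+1$ indices are not plain. It suffices to show that a run of consecutive plain indices has length $O((t+1)\log n)$.

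Let $\varphi_i$ be the net flow from $x_i$ into $A_i$. For plain $i$, conservation on $L_i$ gives
\begin{equation}\label{eq:drop}
\varphi_i-\varphi_{i+1}\ge\ell_i .
\end{equation}
If $\ell_i=0$, then $B_i$ has no child other than $B_{i+1}$, since the top of such a child would be a cut node of $H$. So $B_i$ is a gadget with ends $x_i,x_{i+1}$. As $H$ is reduced, for consecutive plain indices we have
\begin{equation}\label{eq:leg}
\ell_i+\ell_{i+1}\ge1 .
\end{equation}

The flow is a combination of $t+4$ layers with coefficients of absolute value at most $16$. No path in these layers ends in $X$. A member of a layer therefore contributes to $\varphi_{i+1}$ only if it passes through $x_{i+1}$ with exactly one of its two edges there going to $A_{i+1}$. In that case it contributes $\pm1$.

Suppose that such a member uses no leg of $L_i$ or $L_{i+1}$. Followed from $x_{i+1}$ in one direction, it must leave $L_{i+1}$, and can do so only through $x_{i+2}$. In the other direction it must leave $L_i$, and can do so only to $x_i$. Hence it contains $x_i,x_{i+1},x_{i+2}$, and a layer has at most $21$ such members. At most $\ell_i+\ell_{i+1}$ members of a layer use a leg. Therefore
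\begin{equation}\label{eq:through}
|\varphi_{i+1}|\le16(t+4)(21+\ell_i+\ell_{i+1}).
\end{equation}

Put $K=352(t+4)$. By (\ref{eq:drop})--(\ref{eq:through}), along a run $\varphi_i$ is nonincreasing and
\[
\varphi_i-\varphi_{i+2}\ge\max\{1,|\varphi_{i+1}|/K\}.
\]
While it is positive, $\varphi_i$ thus shrinks by a factor of at least $1+1/K$ every two steps. While it is negative, its absolute value grows at that rate. The values are integers of absolute value at most $15n^2$, so the run has length $O(K\log n)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:skeleton}]
Since $Z$ is tight and contains the root $v$, no arc enters $Z$ from $X\setminus Z$. The nodes that reach $z$ inside $X$ form a tight set, so every node of $Z$ reaches $z$. No set that contains $z$ and avoids $v$ is tight. By Menger's theorem there are two arc-disjoint directed paths from $v$ to $z$ in $Z$, both trivial if $v=z$.

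Let $P$ be the path of $F$ from $v$ to $z$. An \emph{ear} is a nontrivial directed walk in $Z$ that starts and ends on $P$, has no inner node on $P$, and visits each node at most twice. Every arc within $Z$ lies on an ear: precede it by a path from $P$ and follow it by a path to $P$.

In a family of ears, call two ears adjacent if they share a node outside $P$, and call the connected classes \emph{bundles}. A bundle \emph{covers} the nodes of $P$ strictly between the first and the last node of $P$ that it touches. A family is \emph{complete} if its bundles cover every inner node of $P$ that does not separate $v$ from $z$ in $H[Z]$. The family of all ears is complete. Indeed, such a node is bypassed by an undirected path with no inner node on $P$, and the ears through the arcs of this path belong to one bundle.

Take a complete family $\mathcal E$ of minimum size. Let $S$ be the union of $F$, the two arc-disjoint paths, and the ears of $\mathcal E$.

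\emph{Admissibility.} By the choice of $z$, every set of weight greater than $16/17$ that is connected in $F$ contains $z$. A set violating (A1) would be connected in $F$. It would thus contain $z$ and be entered by both arc-disjoint paths, a contradiction. A node of in-degree at least two lies on an ear or on one of these paths, so it reaches $z$ in $S$. The nodes that reach a given set of weight greater than $16/17$ are closed under taking ancestors in $F$, so they include $z$. This proves (A2).

\emph{Separators.} The heavy set of a separator $y$ is connected in $F$, so it contains $z$. If $y\ne z$, then $y$ separates $v$ from $z$ in the underlying graph of $S$. It is then an uncovered inner node of $P$, and is counted by $\sigma(v)$.

\emph{Cycles.} In each bundle take a shortest sequence of adjacent ears from one touching its first node on $P$ to one touching its last. By the minimality of $\mathcal E$, this sequence is the whole bundle. Hence a node outside $P$ lies on at most two ears of $\mathcal E$, and has in-degree at most $1+2+4=7$ in $S$.

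At most three bundles touch a given node $y\in P$. Among the bundles touching $y$, keep one that starts earliest, one that ends latest, and one that covers $y$, if there is one. Any other could be deleted.

Call an arc of $S$ entering $y$ \emph{remote} if it is the last arc of a directed path of $S$ that starts in $P-y$ and has no inner node on $P$. Such a path is itself an ear. We claim that at most six ears of a bundle $E_1,\dots,E_m$, listed in the order of its sequence, end with a remote arc into $y$.

Suppose that seven do. Each of these ears $E_h$ has an inner node, since $m>1$. It therefore shares a node outside $P$ with the path $W_h$ that makes its last arc remote. Four of these paths start on the same side of $y$. Let $i$ and $j$ be the least and the greatest of their indices, so that $j-i\ge3$. Delete $E_{i+1},\dots,E_{j-1}$. The two remaining parts of the sequence both touch $y$, so they cover everything that the bundle covered, except possibly $y$.

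If the bundle covered $y$, then $E_1$ touches a node before $y$ and $E_m$ touches a node after $y$. Add $W_j$ if the four paths start before $y$, and add $W_i$ otherwise. Then $y$ is covered again. We have obtained a smaller complete family, a contradiction.

Thus at most $3\cdot6+1+2=21$ remote arcs enter $y$. A directed cycle through $y$ and another node of $P$ uses one of them. Together with the bound on in-degrees outside $P$, this proves the lemma. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:reorient}]
We use induction on the number of nodes. All orientations below are obtained from the given one by reversing directed cycles, so all are admissible. We may assume that there is a bottleneck.

Say that $y\ne v$ is \emph{exposed} if no node other than $v,y$ dominates it. A \emph{funnel} is a triple $(D,y,Y)$, where $D$ is an orientation and $Y$ is a heavy set containing $y$ but not $v$, with the following properties.
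\begin{itemize}
\item[(F1)] All arcs of $D$ entering $Y$ end at $y$.
\item[(F2)] For every $x\notin Y$ there is an orientation $D_x$, obtained from $D$ by reversing cycles disjoint from $Y-y$, in which $y$ is exposed and does not dominate $x$.
\end{itemize}
If $y$ is the first bottleneck of $D$, then $(D,y,\Dom(y))$ is a funnel, with $D_x=D$. Choose a funnel with $|Y|$ minimum.

\medskip\noindent\emph{Case 1: no arc goes from $Y-y$ to the complement of $Y$.}
Then $y$ is a separator. Pass to $D_v$, in which $y$ is exposed. The subdigraph induced by $Y$, rooted at $y$, is admissible. For (A1), all arcs entering a subset of $Y-y$ come from $Y$. For (A2), a path that leaves $Y$ passes through $y$, which reaches all of $Y$ inside $Y$. Apply induction to this subdigraph.

The node $y$ stays exposed, so no node outside $Y$ other than $v$ dominates a node of $Y$. A node of $Y-y$ dominates the same set in the subdigraph as in the whole digraph. Thus the bottlenecks are $y$ and those of the subdigraph. Separators of the subdigraph are separators of the whole digraph, and we are done.

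\medskip\noindent\emph{Case 2: there is an arc $(u,x)$ with $u\in Y-y$ and $x\notin Y$.}
Replacing $D$ by $D_x$ gives a funnel again, so assume that $D=D_x$. There are two paths $P_1,P_2$ from $v$ to $y$ with no common arc or inner node. If $(v,y)$ is not an arc, this is Menger's theorem. If it is, (A1) applied to $\Dom(y)$ gives a second arc into $y$, whose tail is reachable without $y$. Both paths avoid $Y-y$ by (F1).

The node $x$ is reachable from $v$ without $y$, and hence without entering $Y$. So either $x=v$ or $x$ has in-degree at least two. In both cases $x$ reaches $Y$, and there is a path $R'$ from $x$ to $y$ avoiding $Y-y$. Let $q$ be its first node on $P_1\cup P_2$. We may assume that $q\in P_2$ and that $R'$ follows $P_2$ from $q$ onwards. Let $R$ be a path from $y$ to $u$ inside $Y$. Reverse the cycle formed by $R$, $(u,x)$ and $R'$. The resulting orientation $D'$ has four properties.

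\begin{enumerate}
\item[(a)] \emph{The node $y$ dominates no node of $R-y$.} Follow an old path from $v$ to $x$ that avoids $Y$ until it first meets $R'$. Then follow the reversed cycle through $x$ and $u$.

\item[(b)] \emph{The node $y$ is exposed.} The path $P_1$ is unchanged. If $q=y$, so is $P_2$. Otherwise follow $P_2$ to $q$ and then the reversed cycle through $x$ and $u$ to $y$. This path has no inner node on $P_1$.

\item[(c)] \emph{Every node outside $Y$ is reachable from $v$ without using $Y-y$.} This holds in $D$ by (F2), since reversing cycles disjoint from $Y-y$ preserves reachability in the complement of $Y-y$. In $D'$ all of $R'$ is reachable through $P_1$ and the reversed $R'$. Any old path meeting $R'$ can be resumed at its last node on $R'$.

\item[(d)] \emph{All bottlenecks lie in $Y$.} Let $Y_0$ be the set of nodes of $Y$ that are not reachable from $y$ inside $Y$. Only $(x,u)$ can enter $Y_0$, so $Y_0$ has weight at most $16/17$ by (A1). By (b), a node outside $Y$ other than $v$ dominates no node of $Y\setminus Y_0$. It therefore dominates weight less than $16/17+1/34=33/34$.
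\end{enumerate}

We claim that $D'$ has at most one bottleneck, which finishes the proof. Suppose that $y_1,y_2$ are its first two, and let $\Dom'$ refer to $D'$. If $y_1\ne y$, then $\Dom'(y_1)\subseteq Y-y$ by (b), (c) and (d). This gives a smaller funnel.

If $y_1=y$, put $Y'=Y\cap\Dom'(y)$. By (c) and (d) it contains $\Dom'(y_2)$, so it is heavy. By (a) it does not contain $u$. An arc entering $Y'$ at a node other than $y$ has its tail in $\Dom'(y)\setminus Y$. It would have to be $(x,u)$, which is impossible. So $(D',y,Y')$ satisfies (F1).

For (F2), the orientation $D'$ itself serves the nodes of $Y\setminus Y'$. For a node $x'\notin Y$, first undo the last reversal, whose cycle avoids $Y'-y$ by (a), and then pass to $D_{x'}$. Thus $(D',y,Y')$ is a smaller funnel, again a contradiction. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:arb}]
For $i<k$ let $U_i=(\Dom(y_i)\setminus\Dom(y_{i+1}))\cup\{y_{i+1}\}$. All of $U_i$ is reachable from $y_i$ inside $U_i$, and every directed path from $v$ to $y_{i+1}$ stays in $U_i$ from $y_i$ onwards. No bottleneck lies between $y_i$ and $y_{i+1}$. By Menger's theorem, either $(y_i,y_{i+1})$ is an arc, or $U_i$ contains two internally disjoint paths from $y_i$ to $y_{i+1}$, each with an inner node.

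Choose a spanning arborescence of $U_i$, rooted at $y_i$, that contains this arc in the first case. In the second case let it contain the first path and all but the last arc of the second. In both cases $y_{i+1}$ has the required in-neighbour.

If $k\ge1$, the nodes outside $\Dom(y_k)$ weigh less than $1/34$, and if $k=0$ there are none. So it remains to find a spanning arborescence of $\Dom(y_k)$, rooted at $y_k$, in which every branch at the root has weight at most $67/68$. The union of all these arborescences is then $F'$.

Suppose that there is none, and choose an arborescence whose overweight branch $B$ has the fewest nodes. Let $s$ be the top of $B$. For $u\in B$, let $B_u$ be the set dominated by $u$ in the subdigraph induced by $B$ and rooted at $s$. Among the heads of arcs entering $B$, choose $u$ with $|B_u|$ minimum. Then every arc entering $B_u$ ends at $u$, so $B_u\subseteq\Dom(u)$. As $u$ is not a bottleneck, $B_u$ has weight at most $33/34$. In particular $u\ne s$.

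The sets $B_u$ and $B\setminus B_u$ have spanning arborescences rooted at $u$ and $s$. Attach the first one through an arc entering $B$ at $u$, whose tail lies in $\Dom(y_k)\setminus B$. The branch that now contains $B_u$ has weight less than $33/34+1/68=67/68$. So the overweight branch has become smaller or has disappeared, a contradiction. \qed
\end{proof}

\section{Efficiency}

\begin{proof}[of Corollary~\ref{cor:cost}]
Take the topology $G$ constructed for Theorem~\ref{thm:main}, and let $d$ be its dilation. If the common routing cost is $c$, a packet costs at most $(d+1)c$ in $G$ and at least $2c$ in $G'$. Moreover $G$ is a forest with the same components as $H$, so it has no more links than $G'$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{pro:lower}]
There is a constant $h>0$ such that, for every large even $n$, some cubic graph $H$ on $n$ nodes has at least $h|Y|$ edges leaving every set $Y$ of at most $n/2$ nodes~\cite{Bol}. A stable tree for $H$ has maximum degree at most three. So it has a link with at least $(n-1)/3$ nodes on each side, and at least $h(n-1)/3$ edges of $H$ are routed over this link.

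Let $d$ be the dilation, and fix one side of the link. Each of these edges has an end on that side at distance less than $d$ from the link's end there. There are fewer than $2^d$ such nodes, so $3\cdot2^d\ge h(n-1)/3$. \qed
\end{proof}

\begin{proof}[of Proposition~\ref{pro:costs}]
Let $H$ consist of two nodes $y,z$ joined by $k^2$ internally disjoint paths, each with $k^2$ inner nodes. Let $c_z=k$ and let all other routing costs be $1$. Consider a stable tree $G$.

Suppose that $z$ is not a leaf of $G$. Since $H-z$ is connected, some edge of $H-z$ is routed through $z$. Its packets cost more than $k$, whereas a direct link would cost $2$.

Now let $z$ be a leaf. All nodes other than $y$ have at most two links, so the component $P$ of $G-y$ containing $z$ is a path that starts at $z$. Root $G$ at $y$. Every node has a neighbour in the subtree of each child, so by induction every subtree is connected in $H$. In particular $P$ is connected in $H$. It contains $z$ and a neighbour of $y$, and hence all $k^2$ inner nodes of one of the paths.

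Thus only $k^2-1$ nodes other than $z$ are at distance less than $k^2$ from $z$ in $G$. One of the $k^2$ participants of $z$ is therefore at distance at least $k^2$. Its packets cost at least $k^2$, whereas a direct link would cost $k+1\le2k$. \qed
\end{proof}

\end{document}
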